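# The Minimax Error of Distributed Learning with Two Rounds of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when two rounds of communication suffice to learn a non-convex linear model optimally. There are $m$ machines, each with $n$ points in dimension $d$, and the loss has an $\alpha$-Hölder derivative. Suppose messages are about as short as those of the averaging estimator. If $\alpha>(\sqrt5-1)/2$, two rounds attain the oracle mean squared error $O(d/mn)$, with a local sample size that depends only polylogarithmically on $m$. If $\alpha<(\sqrt5-1)/2$, every two-round protocol can miss this rate by a polynomial factor. The threshold follows from upper and lower bounds for every fixed number of rounds and every larger bit budget, which match up to logarithms for sparse covariates. For Lipschitz losses and Gaussian covariates, the oracle rate requires as many bits as the whole dataset, up to logarithms, however many rounds are used.

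## 1. INTRODUCTION

When a dataset is stored across many machines, communication often limits how accurately a model can be fitted. The benchmark is an oracle that holds all $N=mn$ points and has mean squared error (MSE) of order $d/N$.

Interactive algorithms approach this benchmark by exchanging gradients many times. Non-interactive algorithms merge local estimates once, but they inherit local bias, which dominates when there are many machines.

The optimal weighted average (OWA) of Anonymous (n.d.) lies between these two types. Its main theorem asserts MSE $O(1/mn)$ after two rounds, with no convexity assumption and no restriction on $m$. The proof has a gap, and we show that such a guarantee cannot hold in that generality. We then find the smoothness at which it becomes true.

Suppose each covariate vector has at most $s$ nonzero entries, and the machines use $R$ rounds and $T$ bits in total. We give an estimator with MSE

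$$O\Big(\frac dN\Big)+\tilde O\big(\Phi(n+T/s)\big),\qquad \Phi(k)=\Big(\frac dk\Big)^{1+\alpha+\dots+\alpha^{R-1}}\Big(\frac dn\Big)^{\alpha^R}. \tag{1}$$

We also prove that every protocol has worst-case MSE $\tilde\Omega(d/N+\Phi(n+T))$. The tilde hides powers of $\log N$. For short messages, the two bounds place the threshold for optimality at $\alpha+\dots+\alpha^R=1$. With two rounds, the critical smoothness $1+\alpha$ is the golden ratio.

Section 2 describes the estimator, and Section 3 compares it with earlier work. Section 4 proves the bounds, derives the threshold, and states a further lower bound for unlimited interaction. The Appendix proves that last bound.

## 2. THE PCS ALGORITHM

We first define the problem and then describe the *pilot-corrected surrogate* (PCS) estimator.

### 2.1. Problem Setting

Machine $i$ holds a set $Z_i$ of $n$ points $(\mathbf x,y)\in\mathbb R^d\times\mathcal Y$. All points are i.i.d. from an unknown law $P$. The loss $\ell$, the continuous regularizer $\lambda r$, and the compact subset $\Theta$ of the unit ball are known. The target $\theta^*$ minimizes

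$$\mathcal L(\theta)=\mathbb E\,\ell(y,\mathbf x^{\mathsf T}\theta)+\lambda r(\theta)$$

over $\Theta$. The model may be misspecified, and none of $\ell$, $r$, $\Theta$ need be convex. We write $\ell'$ for the derivative in the second argument.

In one *round*, all machines send a message simultaneously, and the master (machine 1) may then reply. Messages are self-delimiting and visible to everyone. They may depend on the sender's data, earlier messages and random coins. After the last round, the master computes an estimate from the messages and its own data. A *$T$-bit protocol* sends at most $T$ bits in total.

### 2.2. Proposed Solution

The master approximates $\mathcal L$ on a small pilot sample and corrects the slope of this approximation using gradients from all machines. Usually a whole round is spent agreeing on a point at which to evaluate the gradients. PCS saves that round by letting each machine start from its own center.

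Each machine splits its data into folds $Z_i^0,\dots,Z_i^R$ of size $n'=\lfloor n/(R+1)\rfloor$. A parameter $n^{pil}\le n'$ controls the communication.

**Algorithm 1** (distributed calculation of $\hat\theta^{pcs}$)

- Each machine $i$ sets its center $c_i$ to the regularized empirical risk minimizer (ERM) on $Z_i^0$.
- In round $j=1,\dots,R$:
  1. Machine $i$ sends $c_i$, the first $n^{pil}$ points of $Z_i^j$, and $g_i=\frac1{n'}\sum_{Z_i^j}\ell'(y,\mathbf x^{\mathsf T}c_i)\mathbf x$.
  2. The master forms the pilot sample $S$ from the received points and $Z_1^j$.
  3. The master computes $\hat\theta_j$ by (2) and broadcasts it. Every center becomes $\hat\theta_j$.
- The output is $\hat\theta^{pcs}=\hat\theta_R$.

Let $P_S$ denote the average over $S$. Put $\bar g=\frac1m\sum_ig_i$ and $\bar\ell'(\mathbf x,y)=\frac1m\sum_i\ell'(y,\mathbf x^{\mathsf T}c_i)$. The master's problem is

$$\hat\theta_j\in\arg\min_{\theta\in\Theta}\ P_S\,\ell(y,\mathbf x^{\mathsf T}\theta)+\big(\bar g-P_S[\bar\ell'\mathbf x]\big)^{\mathsf T}\theta+\lambda r(\theta). \tag{2}$$

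To make the messages finite, the data are preprocessed. Write $L=\log N$. Any $\mathbf x$ with $\|\mathbf x\|^2>24dL$ is replaced by $0$, and all coordinates are rounded toward zero to multiples of $N^{-3}$. Centers and gradients are rounded in the same way before use. Under the conditions of Section 4.1, a vector then costs $O(dL)$ bits and a data point costs $O(sL)$ bits.

## 3. RELATED WORK

We discuss other estimators first and lower bounds second.

### 3.1. Alternative estimators

For convex losses with smooth Hessians, Zhang et al. (2012) show that averaging has MSE $O(1/N+n^{-2})$. Their bootstrap correction improves the second term to $n^{-3}$. The two-round Newton estimator of Huang and Huo (2019) reaches $n^{-4}$ by sending $d^2$ numbers per machine. ReBoot (Wang et al., 2024) reaches the same order in one round, up to logarithms, for well-specified generalized linear models. All these guarantees restrict $m$ to a fixed power of $n$.

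OWA optimizes over the span of the local ERMs. Izbicki and Shelton (2019) and Lu et al. (2024) give later variants. Theorem 4 of Anonymous (n.d.) bounds the squared error by a quantity of order at least $\operatorname{tr}\mathcal I^{-1}/n$, where $\mathcal I$ is the Fisher information. The factor $m$ in its Corollary 1 enters between Equations (47) and (48), where it does not follow. Section 4.6 shows that the gap cannot be repaired under those hypotheses.

PCS builds on two known ideas. Gradient-corrected surrogates are due to Shamir et al. (2014), Wang et al. (2017) and Jordan et al. (2019). A pooled pilot sample followed by a correction appears in Pan et al. (2022), where a pilot of size $\gg\sqrt N$ gives efficient quantile regression in fixed dimension. The average $\bar\ell'$ also resembles the ReBoot objective. What we add is the first round with separate centers and an analysis without convexity or second derivatives. That first round supplies the factor $(d/n)^{\alpha^R}$ in (1). Without this factor, the two-round bound would be optimal for all $m$ only at $\alpha=1$.

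### 3.2. Performance bounds

Garg et al. (2014) and Braverman et al. (2016) show that $\Omega(md)$ bits are necessary in Gaussian problems. Those bounds do not separate averaging-size messages from longer ones. Arjevani and Shamir (2015) prove round lower bounds for a structured class of optimization algorithms, and a bit lower bound for one round. Salehkaleybar et al. (2021) find one-round minimax rates for general convex losses, with exponents that deteriorate as $1/d$. Our bounds concern linear models and allow arbitrary multi-round protocols that reuse their data.

The construction in Theorem 2 draws on pointer chasing (Nisan and Wigderson, 1993) and masked parity (Kasiviswanathan et al., 2011). It uses a direct sum as in Garg et al. (2014). The proof of Theorem 3 uses a noisy form of continuous LWE (Bruna et al., 2021), low-degree likelihood ratios (Kunisky et al., 2019), and a stopping argument in the spirit of Raz (2016). Related bounds are known for detecting correlations (Dagan and Shamir, 2018) and for the memory needed to learn noisy parities (Garg et al., 2021; arXiv:2612.49123).

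## 4. ANALYSIS

We state the conditions, analyze PCS, and then turn to arbitrary protocols.

### 4.1. The Conditions

Fix $\alpha\in[0,1]$, $q\in(0,1]$ and an integer $R\ge1$. Positive constants $c,C$ depend only on these and may change from line to line. We use $0^0=1$. Throughout, $N\ge3$, $1\le s\le d$, and $n\ge CdL^7$ for a large enough $C$.

**The Hölder Condition.** *Each $\ell(y,\cdot)$ is absolutely continuous, with $|\ell'|\le1$ and $|\ell'(y,u)-\ell'(y,u')|\le2|u-u'|^\alpha$.*

For $\alpha=0$ this only says that the loss is Lipschitz. After scaling, the sigmoid and Tukey losses satisfy it with $\alpha=1$.

**The Design Condition.** *We have $\mathbb E\mathbf x\mathbf x^{\mathsf T}\preceq I$, $\ \mathbb E\exp(\|\mathbf x\|^2/4d)\le2$, $\ \|\mathbf x\|_0\le s$, and $|\mathcal Y|\le N$.*

The last two requirements serve only to count bits. Dense covariates are covered by $s=d$.

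**The Hessian Condition.** *For all $\theta\in\Theta$, $\ \mathcal L(\theta)-\mathcal L(\theta^*)\ge q\|\theta-\theta^*\|^2$.*

This is the lower half of the condition used for OWA, stated for the population risk on all of $\Theta$. Our hard instances satisfy the upper half as well.

### 4.2. Analyzing the ERM estimator

In this subsection and the next, $P$ and $\mathcal L$ refer to the preprocessed data, while $\theta^*$ is unchanged. Preprocessing moves $\mathbf x$ by at most $3N^{-2}$ in expected norm. So the Hessian Condition holds with additive error $6N^{-2}$. We also have $\mathbb E\mathbf x\mathbf x^{\mathsf T}\preceq4I$, $\ \mathbb E\|\mathbf x\|^2\le d$, and $\|\mathbf x\|\le B:=\sqrt{24dL}$.

Define the Taylor remainder

$$\phi_\Delta(\mathbf x,y)=\ell(y,\mathbf x^{\mathsf T}(\theta^*+\Delta))-\ell(y,\mathbf x^{\mathsf T}\theta^*)-\ell'(y,\mathbf x^{\mathsf T}\theta^*)\,\mathbf x^{\mathsf T}\Delta .$$

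We control it by a chaining argument of the kind used by Rudelson and Vershynin (2008).

**Lemma 1.** *Let $S$ be an i.i.d. sample with $n'\le|S|\le N$. With probability at least $1-N^{-2}$, for all $\|\Delta\|\le2$,*

$$|(P_S-P)\phi_\Delta|\le CL^3\sqrt{d/|S|}\,(\|\Delta\|+1/N)^{1+\alpha}.$$

*Proof.* Fix a radius $t$. Let $\hat\Sigma=P_S\mathbf x\mathbf x^{\mathsf T}$ and $\|\Delta\|_S=\max_S|\mathbf x^{\mathsf T}\Delta|$. The Hölder Condition gives

$$|\phi_\Delta-\phi_{\Delta'}|\le2(|\mathbf x^{\mathsf T}\Delta|+|\mathbf x^{\mathsf T}\Delta'|)^\alpha\,|\mathbf x^{\mathsf T}(\Delta-\Delta')|.$$

On the ball of radius $t$, Jensen's inequality therefore bounds the $L^2(P_S)$ distance by $Ct^\alpha\|\hat\Sigma\|^{\alpha/2}\|\Delta-\Delta'\|_S$.

The dual Sudakov inequality says that the unit ball has log covering number at most $C(\mathbb E\|\mathbf g\|_S/u)^2$ at $\|\cdot\|_S$-radius $u$, where $\mathbf g$ is standard Gaussian (Ledoux and Talagrand, 1991, (3.15)). Together with the volume bound, this shows that the ball of radius $t$ has log covering number at most

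$$C\min\{t^2B^2L/u^2,\ d\log(3tB/u)\},\qquad u\le tB.$$

Splitting at $u=tB/\sqrt d$ bounds Dudley's entropy integral by $CtBL^{3/2}$. By symmetrization and the moment form of Dudley's inequality,

$$\Big(\mathbb E\sup_{\|\Delta\|\le t}|(P_S-P)\phi_\Delta|^L\Big)^{1/L}\le \frac{CBL^2t^{1+\alpha}}{\sqrt{|S|}}\big(\mathbb E\|\hat\Sigma\|^{\alpha L/2}\big)^{1/L}.$$

The matrix Chernoff bound (Tropp, 2012) gives $\Pr[\|\hat\Sigma\|\ge4u]\le d(e/u)^{4u|S|/B^2}$ for $u\ge e$. Since $|S|\ge B^2L$, the last factor above is at most $C$. Markov's inequality gives the required bound at radius $t$ with failure probability $N^{-3}$. A union bound over dyadic $t$ between $1/N$ and $4$ finishes the proof. □

**Lemma 2.** *Let $S$ be as above and let $b$ be any random vector. Let $\hat\theta$ minimize $P_S\ell(y,\mathbf x^{\mathsf T}\theta)+b^{\mathsf T}\theta+\lambda r(\theta)$ over $\Theta$. Put*

$$\xi=b+(P_S-P)[\ell'(y,\mathbf x^{\mathsf T}\theta^*)\mathbf x],\qquad E=\mathbb E(\|\hat\theta-\theta^*\|+1/N)^2.$$

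*Then*

$$E\le C\big(L^6(d/|S|)E^\alpha+\mathbb E\|\xi\|^2+N^{-2}\big).$$

*In particular, each local ERM has $E\le CL^6d/n$.*

*Proof.* Let $\Delta=\hat\theta-\theta^*$ and $D=\|\Delta\|+1/N\le3$. Comparing the objective at $\hat\theta$ and $\theta^*$ gives

$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)+(P_S-P)\phi_\Delta+\xi^{\mathsf T}\Delta\le0.$$

On the event of Lemma 1, the Hessian Condition then yields $D\le C(L^3\sqrt{d/|S|}\,D^\alpha+\|\xi\|+1/N)$. Square, take expectations, and use $\mathbb ED^{2\alpha}\le E^\alpha$. The complementary event contributes at most $9N^{-2}$. For a local ERM, $b=0$, $\ \mathbb E\|\xi\|^2\le d/n'$ and $E\le9$. □

### 4.3. Analyzing the PCS estimator

**Theorem 1.** *Assume the three conditions, and let $CmdL\le T\le sN$. For a suitable $n^{pil}$, PCS is an $R$-round, $T$-bit protocol in which each machine sends $O(T/m)$ bits, and*

$$\mathbb E\|\hat\theta^{pcs}-\theta^*\|^2\le C\frac d{mn}+CL^{7(R+1)}\,\Phi(n+T/s).$$

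*Proof.* Take $n^{pil}=\min\{n',\lfloor cT/(msL)\rfloor\}$. This respects the budget and gives $|S|\ge ck/L$, where $k=n+T/s$. Set $\epsilon=L^7d/k$, which is smaller than any chosen constant by our assumption on $n$.

Let $E_0$ and $E_j$ be the quantity $E$ of Lemma 2 for a local ERM and for $\hat\theta_j$. In round $j$,

$$\xi=(P_S-P)\big[(\ell'(y,\mathbf x^{\mathsf T}\theta^*)-\bar\ell')\mathbf x\big]+\big(\bar g-P[\bar\ell'\mathbf x]\big).$$

Condition on the centers, which are independent of the $j$th folds. Up to rounding, the second term is a centered average of $mn'$ independent vectors. Its second moment is at most $Cd/N$. The first term has second moment at most

$$\frac{4B^2}{|S|}\cdot\frac1m\sum_i P|\mathbf x^{\mathsf T}(c_i-\theta^*)|^{2\alpha}\le\frac{C\epsilon}m\sum_i\|c_i-\theta^*\|^{2\alpha}.$$

Rounding moves a center by at most $1/N$. Hence Lemma 2 gives

$$E_j\le C\big(\epsilon E_j^\alpha+\epsilon E_{j-1}^\alpha+d/N\big). \tag{3}$$

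Define $b_0=L^7d/n$ and $b_j=\epsilon b_{j-1}^\alpha$. For any constant $\mu\ge\epsilon$ and all $u\ge0$,

$$\epsilon u^\alpha\le\mu u+C_\mu b_j. \tag{4}$$

This is immediate for $\alpha=1$. For $\alpha<1$, it follows from Young's inequality and the bound $b_j\ge\epsilon^{1/(1-\alpha)}$, which holds by induction.

We claim that $E_j\le C(d/N+b_j)$. Lemma 2 gives the case $j=0$. For the inductive step, use (4) with small $\mu$ to absorb $\epsilon E_j^\alpha$ into the left side of (3). Then bound $\epsilon E_{j-1}^\alpha\le C\epsilon(d/N)^\alpha+Cb_j$ and apply (4) with $u=d/N$. Finally, $b_R\le L^{7(R+1)}\Phi(k)$. □

### 4.4. Analyzing arbitrary protocols

**Theorem 2.** *Let $s\ge CL^2$ and $T\ge md$. There are a loss and a family of laws satisfying the three conditions, with $\Theta$ the unit ball and $\lambda r(\theta)=2\|\theta\|^2$, such that every $R$-round, $T$-bit protocol has*

$$\sup_P\mathbb E\|\hat\theta-\theta^*\|^2\ge cL^{-C}\,\Phi(n+T).$$

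*Every member of the family satisfies $3I\preceq\nabla^2\mathcal L\preceq5I$. The same statement holds, for another loss and family, with lower bound $cd/N$.*

The idea is to hide a chain of keys $v_0,\dots,v_R$ in $\theta^*$. The data about $v_j$ are masked by parities of $v_{j-1}$. Until $v_{j-1}$ is public, a machine cannot summarize these data, so each round uncovers only one key.

**The construction.** Let $p=\lceil C_1L^2\rceil$ for a large constant $C_1$, and let $G=\lfloor d/((R+1)p)\rfloor$. Divide the coordinates into $G$ *copies*, each consisting of blocks $0,\dots,R$ of size $p$. Leftover coordinates of $\mathbf x$ are zero. Each copy has its own independent uniform keys $v_0,\dots,v_R\in\{\pm1\}^p$.

For a small constant $c_0$, set

$$\rho_0^2=\frac{c_0G}{np},\qquad \rho_1^2=\dots=\rho_R^2=\rho^2=\frac{c_0G}{(n+T)p}.$$

Let $\bar h_{-1}=1$, $\ \bar h_j=\rho_j\bar h_{j-1}^\alpha$, and $h_j=p^{-4(j+1)}\bar h_j$. The sequence $\bar h_j$ is nonincreasing by induction, so $h_j\le p^{-4}h_{j-1}$.

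To draw a point, choose a copy, a level $j\in\{0,\dots,R\}$ and an index $t\in[p]$ uniformly. Choose $a\in\{0,1\}^p$ uniformly among vectors whose weight is divisible by 4, except that $a=0$ when $j=0$. Let $\beta^2=G/(p+1)$. The covariate equals $\beta a$ in block $j-1$ of the copy, $\beta e_t$ in block $j$, and zero elsewhere. The response records $j$ and a sign $y$ with mean $\rho_j\chi(v)$, where

$$\chi(v)=v_{j,t}\prod_{t':\,a_{t'}=1}v_{j-1,t'}$$

is the *character* of the point. The loss is

$$\ell((j,y),u)=-yA_j\frac{2h_{j-1}}\pi\sin\frac{\pi u}{2h_{j-1}},\qquad A_j=\frac{4(R+1)p(p+1)h_j}{\rho_j}.$$

**Lemma 3.** *The three conditions hold and $3I\preceq\nabla^2\mathcal L\preceq5I$. In every copy, $\|\beta\theta_j^*/h_j-v_j\|_\infty\le2p^{-3}$ for each block $j$.*

*Proof.* For large $p$ we have $A_j\le h_{j-1}^\alpha\le1$, which gives the Hölder Condition. The Design Condition holds because $\|\mathbf x\|^2\le G$, each copy has probability $1/G$, and $\|\mathbf x\|_0\le p+1$.

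Put $w=\beta\theta$. The angle $\frac\pi2a^{\mathsf T}v_{j-1}$ is a multiple of $\pi$, and its cosine is the product appearing in $\chi$. So one copy contributes to $\beta^2\mathcal L$ the amount

$$2\|w\|^2-\frac8\pi\sum_{j,t}h_jh_{j-1}v_{j,t}\,\mathbb E_a\sin\psi_{j,t},\qquad \psi_{j,t}=\frac\pi2\Big(a^{\mathsf T}\Big(\frac{w_{j-1}}{h_{j-1}}-v_{j-1}\Big)+\frac{w_{j,t}}{h_{j-1}}\Big).$$

The Hessian of the second term has norm at most $2\pi(R+1)p(p+1)p^{-4}\le1$. This proves the bounds on $\nabla^2\mathcal L$.

At the unconstrained minimizer, differentiating in $w_{j,t}$ gives

$$|w_{j,t}/h_j-v_{j,t}\,\mathbb E_a\cos\psi_{j,t}|\le p\,h_{j+1}/h_j\le p^{-3},$$

where $h_{R+1}=0$. In particular, $|w_{j,t}|\le2h_j$, so the minimizer lies inside the unit ball and equals $\theta^*$. If $j=0$, or if the claim holds for block $j-1$, then $|\psi_{j,t}|\le4p^{-2}$. Hence $1-\cos\psi_{j,t}\le p^{-3}$, and the claim holds for block $j$. □

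**Two reductions.** First, condition on all covariates and levels, and on the protocol's coins. These are independent of the keys. Let $D_0=\lceil\log_2N\rceil$. Except with probability $C/N$, the following hold.

- Each machine has at most $\bar n=2n/G$ points in each copy, by a Chernoff bound.
- No nonempty set of at most $2D_0$ points of positive level has characters whose product is constant.

For the second item, fix a set and everything except one member's vector $a$. At most one of its at least $2^{p-3}$ possible values makes the product constant. So the failure probability is at most $(N+1)^{2D_0}2^{3-p}$.

Second, consider the signs $\mathbf y=(y_z)$ held by one machine in one copy, where $z$ indexes points. Call $\mathbf y$ *good* if, for every level $j$ and every possible key sequence $v'$,

$$\Big|\sum_{z\text{ of level }j}\rho_j\chi_z(v')y_z\Big|\le\frac1{10(R+1)}.$$

We have $\bar n\rho_0^2=2c_0/p$. For small $c_0$, Hoeffding's inequality and a union bound show that $\mathbf y$ is good with probability at least $1-2^{-p}$, whatever the true keys. Given the keys, we condition every such vector on being good. This preserves conditional independence and changes probabilities by at most $mG2^{-p}\le1/N$.

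The law of $\mathbf y$ on the good set is now proportional to

$$\Lambda_v(\mathbf y)=\prod_z\big(1+\rho_{j(z)}\chi_z(v)y_z\big).$$

Let $\Lambda_v^{<j}$ and $\Lambda_v^{\ge j}$ be the subproducts over the indicated levels. All these products lie in $[1/2,2]$ on the good set. For a law $f$ on sign vectors, let $\operatorname{Ent}(f)$ be its Kullback–Leibler divergence from the uniform law.

**Lemma 4.** *Let $1\le j\le R$ and let $f$ be any law on good vectors. Fix $v_{<j-1}$ and draw $v_{\ge j-1}$ uniformly. Then*

$$\mathbb E_v\big(\mathbb E_f[\Lambda_v-\Lambda_v^{<j}]\big)^2\le C\rho^2(\operatorname{Ent}(f)+1).$$

*Proof.* Condition on the signs of level below $j$, and let $g$ be the conditional law of the others. By the chain rule, $\mathbb E\operatorname{Ent}(g)\le\operatorname{Ent}(f)$. Since $\Lambda_v^{<j}\le2$, it suffices to bound $\mathbb E_v(\mathbb E_g\Lambda_v^{\ge j}-1)^2$.

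For good signs and complex $|\zeta|=2$, the product over levels at least $j$ satisfies

$$\Big|\prod_z(1+\zeta\rho\chi_zy_z)\Big|^2\le\exp(0.4+4\bar n\rho^2)\le4.$$

By Cauchy's estimate, the terms of $\Lambda_v^{\ge j}$ of degree above $D_0$ sum to at most $2/N$ in absolute value. We may assume $T\le N$, as explained below, so that $2/N\le C\rho$.

The remaining terms carry distinct characters of $v_{\ge j-1}$ and are therefore orthogonal. With $\mathbf y,\tilde{\mathbf y}$ drawn independently from $g$, their contribution is at most

$$\sum_{J\ne\emptyset}\rho^{2|J|}\Big(\mathbb E_g\prod_{z\in J}y_z\Big)^2=\mathbb E\prod_z(1+\rho^2y_z\tilde y_z)-1\le\rho^2\|\mathbb E_g\mathbf y\|^2+\rho^4\,\mathbb E\langle\mathbf y,\tilde{\mathbf y}\rangle^2.$$

Here we used $\bar n\rho^2\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$.

Now apply the variational inequality $\mathbb E_gF\le\operatorname{Ent}(g)+\log\mathbb E_{\rm unif}e^F$. Taking $F=\langle\mathbf y,\mathbb E_g\mathbf y\rangle$ gives $\|\mathbb E_g\mathbf y\|^2\le2\operatorname{Ent}(g)$. Taking $F=\langle\mathbf y,\tilde{\mathbf y}\rangle^2/4\bar n$ with $\tilde{\mathbf y}$ fixed gives $\mathbb E\langle\mathbf y,\tilde{\mathbf y}\rangle^2\le4\bar n(\operatorname{Ent}(g)+1)$. The lemma follows. □

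*Proof of Theorem 2.* We start with the bound $cd/N$. Take $\mathbf x=\sqrt d\,e_t$ with $t$ uniform, a sign $y$ with mean $c\sqrt{d/N}\,v_t$, and $\ell(y,u)=-yu$. Then $\theta^*=cv/(4\sqrt N)$. Flipping one sign $v_t$ changes the law of the full dataset by $O(c^2)$ in divergence, so Assouad's lemma gives the bound. If $T>N$, then $\Phi(n+T)\le d/N$ and this family proves the whole theorem. So assume $T\le N$ and use the construction above.

Make the master's data public at the start, which can only help the protocol. Let $\Pi_j$ consist of these data and the messages of the first $j$ rounds. The output is a function of $\Pi_R$.

Fix a copy with keys $v$, and condition on the keys of all other copies. Let $\tau_j$ be the total variation distance between the law of $(v,\Pi_j)$ and the *redrawn law*, in which $v_{\ge j}$ is replaced by fresh uniform keys. If $Q$ is any law unchanged by this redrawing, then $\tau_j$ is at most twice the distance from the true law to $Q$.

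For every $v$, the master's signs in this copy are within $C\sqrt{\bar n}\rho_0+2^{-p}$ of uniform. Thus $\tau_0\le C/\sqrt p$.

*One round.* Given $v$ and $\Pi_{j-1}=\pi$, the machines' data are independent, because $\pi$ constrains each machine separately. For machine $i\ge2$, define a reference law $\nu_i$ as follows. Draw its signs $\mathbf y_i$ in this copy uniformly from the good set, draw its other signs from their true laws, and condition on consistency with $\pi$. This law does not depend on $v$. The true conditional law is $\nu_i$ reweighted by $\Lambda_v$.

Let $K_i$ be the true law of the machine's next message $M$. Let $K_i'$ be the law obtained by reweighting with $\Lambda_v^{<j}$ instead. Since both weights lie in $[1/2,2]$, bounding the divergence by the chi-square distance gives

$$\operatorname{KL}(K_i\|K_i')\le C\,\mathbb E_{M\sim\nu_i}\big(\mathbb E_{\nu_i}[\Lambda_v-\Lambda_v^{<j}\mid M]\big)^2.$$

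Average over the redrawn law of $(v,\Pi_{j-1})$, under which $\pi$ keeps its true marginal. By Lemma 4, the result is at most

$$C\rho^2\big(\mathbb E_\pi\mathbb E_{M\sim\nu_i}\operatorname{Ent}(\nu_i(\mathbf y_i\mid M))+1\big). \tag{5}$$

For every $v$, reweighting changes the law of $M$ and the law of $\mathbf y_i$ given $M$ by factors of at most 4. Also, $f\le4g$ implies $\operatorname{Ent}(f)\le4\operatorname{Ent}(g)+C$. We may therefore replace both laws in (5) by the true ones, at the cost of a constant. The law of $\mathbf y_i$ given $v$ has $\operatorname{Ent}\le\log4$. So (5) is at most $C\rho^2(I(\mathbf y_i;\Pi_R\mid v)+1)$.

Define $Q$ by drawing $(v,\pi)$ from the redrawn law and then drawing the messages from $\prod_iK_i'$. Each $K_i'$ depends on $v$ only through $v_{<j}$, so redrawing $v_{\ge j}$ leaves $Q$ unchanged. Pinsker's inequality gives

$$\tau_j\le2\tau_{j-1}+C\rho\sqrt{m+\mathcal J},\qquad \mathcal J=\sum_{i\ge2}I(\mathbf y_i;\Pi_R\mid v). \tag{6}$$

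*Summing over copies.* Given all keys, the sign vectors of all machines and copies are independent. Hence the expectations of $\mathcal J$, summed over the $G$ copies, are at most the entropy of the messages, which is at most $T$. Also $m\le T/G$. Iterating (6) and averaging over copies gives

$$\mathbb E\tau_R\le C/\sqrt p+C\rho\sqrt{T/G}\le C/\sqrt p.$$

Under the redrawn law, any guess of $v_{R,1}$ is wrong with probability $1/2$. Our standing assumption makes $N$, and hence $p$, as large as needed. After undoing the two reductions, the estimate therefore has the wrong sign at this coordinate in at least $G/3$ copies on average. By Lemma 3, each mistake costs at least $h_R^2/4\beta^2$. The MSE is thus at least

$$h_R^2=p^{-8(R+1)}(\rho^2)^{1+\alpha+\dots+\alpha^{R-1}}(\rho_0^2)^{\alpha^R}\ge cL^{-C}\Phi(n+T).\qquad\square$$

When $CL^2\le s\le L^{O(1)}$, Theorems 1 and 2 identify the minimax MSE as $d/N+\Phi(n+T)$, up to logarithms. For larger $s$, they differ by a factor $s$ in the budget.

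### 4.5. The threshold for short messages

The factor $s$ does not affect the critical smoothness.

**Corollary 1.** *Let $\gamma=\alpha+\dots+\alpha^R-1$.*

1. *If $\gamma>0$ and $(n/d)^\gamma\ge sL^{7(R+1)}$, then under the three conditions PCS has MSE at most $Cd/mn$, using $O(dL)$ bits per machine.*
2. *If $\gamma<0$, $s\ge CL^2$ and $m=\lfloor n/d\rfloor$, then for each fixed $a\ge0$, every $R$-round protocol with $dL^a$ bits per machine has worst-case MSE $\tilde\Omega(m^{|\gamma|}\cdot d/mn)$.*

*For $R=2$, the sign of $\gamma$ changes at $\alpha=(\sqrt5-1)/2$.*

*Proof.* For the first part, take $T=CmdL$. Then $k=n+T/s$ satisfies $d/k\le\min\{s/m,d/n\}$. Therefore

$$\Phi(k)\le\frac sm\Big(\frac dn\Big)^{1+\gamma}=s\Big(\frac dn\Big)^\gamma\frac d{mn},$$

and Theorem 1 applies. For the second part, $n+T\le2nL^a$. Theorem 2 gives error $\tilde\Omega((d/n)^{2+\gamma})$, while $d/mn\le2(d/n)^2$. □

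For two rounds and polylogarithmic $s\ge CL^2$, comparing $\Phi(n+md)$ with $d/N$ locates the whole failure region. If $0<\alpha<(\sqrt5-1)/2$, then up to logarithms, short messages miss the oracle rate exactly when

$$(n/d)^{\alpha+\alpha^2}\ll m\ll(n/d)^{(1-\alpha^2)/\alpha}.$$

With fewer machines, the master's own data form an adequate pilot sample. With more machines, the forwarded points do.

### 4.6. Unlimited rounds

For $\alpha<1$, the rate $\Phi(k)$ tends to $(d/k)^{1/(1-\alpha)}$ as $R$ grows. The next theorem shows that no amount of interaction passes this limit. It also shows that the factor $s$ in Theorem 1 is necessary for dense covariates.

**Theorem 3.** *Let $\alpha<1$, $s=d\ge CL^2$ and $T\le dN$. There is a family satisfying the three conditions, with $\mathbf x\sim\mathcal N(0,I)$ and $\mathcal L(\theta)-\mathcal L(\theta^*)\le CL^2\|\theta-\theta^*\|^2$, on which every $T$-bit protocol with any number of rounds has*

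$$\sup_P\mathbb E\|\hat\theta-\theta^*\|^2\ge\Big(\frac{cd}{L^6(n+T/d)}\Big)^{1/(1-\alpha)}.$$

For $\alpha=0$, this matches Theorem 1 up to logarithms for every $R$. Once $m\gg L^6$, the oracle rate requires $\Omega(dN/L^6)$ bits.

In this family, $\Theta$ has diameter at most $\sqrt{d/n}$. So the tail bound on local ERMs used in the analysis of OWA holds surely, and the two-sided population Hessian Condition holds with ratio $O(L^2)$. Even the full version of OWA sends only $O(dm^2+m^2n)$ numbers. For $m^2\le d$ and $O(L)$ bits per number, its error is therefore $\tilde\Omega(d/n)$, the rate of a single machine.

## 5. CONCLUSION

For non-convex linear models, two rounds of short messages attain the oracle rate for all $m$ when the smoothness of the loss exceeds the golden ratio, and can fail below it. For sparse covariates, we found the full tradeoff between error, rounds and bits, up to logarithms.

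The lower bounds concern worst-case losses in dimension at least $C\log^2N$. For dense covariates, $\alpha>0$ and fixed $R$, a factor $d$ in the budget remains open. Our results are statistical: we have not addressed the cost of solving the non-convex problem (2), and we report no experiments.

## References

Anonymous. Optimal distributed learning with two rounds of communication. Manuscript, n.d.

*An optimal memory lower bound for learning parity with noise.* arXiv:2612.49123.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

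A. Garg, T. Ma, and H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. *NeurIPS*, 2014.

S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

C. Huang and X. Huo. A distributed one-step estimator. *Mathematical Programming*, 2019.

M. Izbicki and C. Shelton. Distributed learning of non-convex linear models with one round of communication. *ECML PKDD*, 2019.

M. Jordan, J. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

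F. Lu, R. Curtin, E. Raff, F. Ferraro, and J. Holt. Optimizing the optimal weighted average: efficient distributed sparse classification. arXiv:2406.01753, 2024.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

R. Pan, T. Ren, B. Guo, F. Li, G. Li, and H. Wang. A note on distributed quantile regression by pilot sampling and one-step updating. *Journal of Business & Economic Statistics*, 2022.

R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR*, 2021.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

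J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

J. Wang, M. Kolar, N. Srebro, and T. Zhang. Efficient distributed learning with sparsity. *ICML*, 2017.

Y. Wang, Z. Zhu, and X. He. ReBoot: distributed statistical learning via refitting bootstrap samples. arXiv:2207.09098, 2024.

Y. Zhang, M. Wainwright, and J. Duchi. Communication-efficient algorithms for statistical optimization. *NeurIPS*, 2012.

## Appendix: Proof of Theorem 3

**The construction.** For a small constant $c_1$, set

$$k=n+\frac Td,\qquad \rho^2=\frac{c_1d}{kL^2},\qquad K=200L,\qquad h^{1-\alpha}=\frac{\rho}{36K^2}.$$

Under $P_v$, draw $\mathbf x\sim\mathcal N(0,I)$ and then $y\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ with probability $(1+\rho\cos(y-\mathbf x^{\mathsf T}v))/4$. Let $\ell(y,u)=-h^{1+\alpha}\cos(y-u/h)$ and $\lambda=0$. Let $\Theta$ be the ball of radius $2Kh$. The Hölder and Design Conditions hold. For $\|v\|\le2K$, we have $\theta^*=hv$ and

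$$\mathcal L(\theta)-\mathcal L(\theta^*)=\tfrac12h^{1+\alpha}\rho\,(1-e^{-u}),\qquad u=\frac{\|\theta-\theta^*\|^2}{2h^2}\le8K^2.$$

Since $u/(1+u)\le1-e^{-u}\le u$, this lies between $\|\theta-\theta^*\|^2$ and $9K^2\|\theta-\theta^*\|^2$.

Draw $v\sim\mathcal N(0,K^2I/d)$ and fix the protocol's coins. Project the estimate onto $\Theta$, round it to a $(Kh/40)$-net, and append it to the transcript. After padding, the transcript has $T'=T+8d$ bits.

Let $P_0$ denote the null law, under which the responses are uniform and the data are independent of $v$. Put $W=\lfloor d/4L\rfloor$ and $\Gamma=2^{W/100}\ge N^{10}$. For a set $J$ of points, define

$$\Lambda_J(\zeta)=\prod_{(\mathbf x,y)\in J}\big(1+\zeta\rho\cos(y-\mathbf x^{\mathsf T}v)\big).$$

We will use the following volume bound for a standard Gaussian $\mathbf g$ and any $a\in\mathbb R^d$:

$$\Pr[\|\mathbf g-a\|\le\sqrt d/20]\le(\sqrt e/20)^d\le e^{-2d}. \tag{7}$$

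**Lemma 5.** *Let $\Pi$ be a function of the data with at most $2^{T'}$ values. Write $\mathbb E_0[\Lambda_J(\zeta)\mid\Pi,v]=\sum_\kappa F_\kappa\zeta^\kappa$. Then $\mathbb E_0\sum_{\kappa\le W}4^\kappa F_\kappa^2\le\Gamma$. If $|J|\le n$, this also holds with the sum over all $\kappa$.*

*Proof.* For the last claim, Jensen's inequality and orthogonality give the bound $(1+2\rho^2)^n\le\Gamma$.

For the first claim, draw two null datasets that are independent given a common value of $\Pi$. Let $X,X'$ be their $d\times N$ covariate matrices. Let $\mathcal S$ be the set of $z\in\{0,\pm1\}^N$ with support size $|z|\le W$, so that $|\mathcal S|^2\le N^{4W}\le e^d$. Expanding the cosines into exponentials and integrating over $v$ bounds our quantity by

$$\mathbb E\sum_{z,z'\in\mathcal S,\ |z|=|z'|}\rho^{2|z|}\exp\big(-K^2\|Xz-X'z'\|^2/2d\big). \tag{8}$$

Put $\mu=8L$. Call a pair with $|z|=|z'|=\kappa$ *close* if $\|Xz-X'z'\|\le\sqrt{d\kappa/\mu}/20$. There are at most $N^{4\kappa}$ pairs of size $\kappa$, and each one that is not close contributes at most $N^{-6\kappa}$. These pairs contribute at most 1 in total.

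Let $s_0=\lceil T'/d\rceil+2\le Ck$. Consider two events.

- (a) $\|X'u\|\ge\sqrt d\,\|u\|/20$ for all $u\in\mathcal S-\mathcal S$.
- (b) There is no sequence of $s_0$ close pairs in which each $z$ is at distance greater than $\sqrt{|z|/\mu}$ from the span of the preceding $z$'s.

By (7), event (a) fails with probability at most $e^{-d}$.

For (b), suppose first that $X$ and $X'$ are independent. Given $X'$ and the preceding images, $Xz$ is Gaussian with standard deviation equal to the distance of $z$ from the span. By (7) and a union bound, (b) then fails with probability at most $e^{-ds_0}$. Now return to the actual joint law. Values of $\Pi$ with probability below $2^{-T'}e^{-d}$ have total mass at most $e^{-d}$. Outside them, the joint law has density at most $2^{T'}e^d$ relative to the product law. So (b) fails with probability at most $2e^{-d}$.

Failures of (a) or (b) therefore contribute at most 3 to (8). Assume both events hold.

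By (a), two close partners of the same $z$ differ in at most $|z|/2L$ coordinates. So $z$ has at most $e^{|z|}$ partners. By (b), a maximal sequence spans a subspace $U$ of dimension below $s_0$ such that $\mu\operatorname{dist}(z,U)^2\le|z|$ for every $z$ with a partner. Let $H$ be the identity on $U$ and $\mu$ times the identity on $U^\perp$. Every such $z$ has $z^{\mathsf T}Hz\le2|z|$. Thus close pairs contribute at most

$$\sum_{z\in\{0,\pm1\}^N}(e^3\rho^2)^{|z|}\exp(-z^{\mathsf T}Hz). \tag{9}$$

Completing squares gives $z^{\mathsf T}Hz=\sum_j\delta_j(z_j-b_j)^2$, where $b_j$ depends only on $z_1,\dots,z_{j-1}$. The pivots satisfy $0<\delta_j\le\mu$ and $\prod_j\delta_j=\mu^{N-\dim U}$. So at most $s_0\log_2\mu$ of them are below $\mu/2$.

Sum (9) over $z_N,z_{N-1},\dots,z_1$ in turn. A small pivot contributes a factor of at most $1+2e^3\rho^2$. Any other pivot contributes at most $1+2/N$, because $e^3\rho^2\le1$ and at least two values of $z_j$ are at distance $1/2$ or more from $b_j$. Hence (8) is at most $4+e^2\exp(2e^3\rho^2s_0\log_2\mu)$. This is at most $\Gamma$ when $c_1$ is small. □

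Let $\omega_t$ be the likelihood ratio of the first $t$ bits under $P_v$ relative to $P_0$.

**Lemma 6.** *For each $t\le T'$, $\ P_0[\omega_t>4\Gamma^{10}]\le2m^2\Gamma^{-19}$.*

*Proof.* Let $\Pi$ be the first $t$ bits, and let $f_i(\zeta)=\mathbb E_0[\Lambda_{Z_i}(\zeta)\mid\Pi,v]$. The machines' data are independent given $\Pi$. So for each interval $I$ of machines, $F_I=\prod_{i\in I}f_i$ is a polynomial of the kind in Lemma 5. Moreover, $\omega_t=F_{[1,m]}(1)$.

By Markov's inequality, except with probability $2m^2\Gamma^{-19}$, the coefficient of degree $\kappa$ is at most $\Gamma^{10}2^{-\kappa}$ in absolute value for every $F_I$ when $\kappa\le W$, and for every $f_i$ and all $\kappa$. Assume this holds.

Let $G_I$ be $F_I$ truncated to degree $W$, with empty products equal to 1. Then $|G_I(1)|\le2\Gamma^{10}$. Since $G_{[a,i]}$ is the truncation of $G_{[a,i-1]}f_i$, the error $\eta_{a,i}=G_{[a,i-1]}(1)f_i(1)-G_{[a,i]}(1)$ satisfies

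$$|\eta_{a,i}|\le\Gamma^{20}(W+1)2^{-W}\le\frac1{2m}.$$

Telescoping gives

$$F_{[a,b]}(1)=G_{[a,b]}(1)+\sum_{i=a}^b\eta_{a,i}F_{[i+1,b]}(1).$$

Hence $\max_I|F_I(1)|\le2\Gamma^{10}+\frac12\max_I|F_I(1)|$, which proves the claim. □

*Proof of Theorem 3.* Write $\omega_t=\prod_i\omega_{t,i}$, where $\omega_{t,i}=f_i(1)$. The factor $\omega_{t,i}$ is the likelihood ratio of the first $t$ bits under $P_v$ relative to the law in which only machine $i$ has null data. Its second moment under that law is at most $(1+\rho^2/2)^n\le\Gamma$. It follows that

$$P_v\big[\omega_{t,i}\notin[\Gamma^{-2},\Gamma^2]\big]\le2/\Gamma.$$

Each bit changes only its sender's factor. So, except with probability $2mT'/\Gamma$, we have $\omega_t\le\Gamma^4\omega_{t-1}$ for all $t$. In that case, if $\omega_t$ ever exceeds $4\Gamma^{10}$, it first does so within $(4\Gamma^{10},4\Gamma^{14}]$. By Lemma 6 and a change of measure, this has probability at most $8m^2T'\Gamma^{-5}$, averaged over $v$. Therefore $\omega_{T'}\le4\Gamma^{10}$ with probability at least $0.9$.

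Under $P_0$, the rounded estimate is independent of $v$. By (7) and another change of measure, under the true law it lies within $Kh/20$ of $hv$ with probability at most $0.1+4\Gamma^{10}e^{-2d}\le0.2$. Also, $\|v\|\le2K$ with probability at least $3/4$. So with probability at least $1/2$, the instance belongs to the family and the original estimate has error at least $Kh/40$. The worst-case MSE is therefore at least $h^2$, which is the stated bound. □
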